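# Checking optimality in interval linear programming with inequality constraints when the quantifiers come in any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known concepts of strong optimality in interval linear programming place all universal quantifiers before the existential ones. We remove this convention and determine the complexity of checking a given vector, for programs with inequality constraints and either nonnegative or free variables. Every fixed pattern of quantifiers is classified by an explicit rule. The problem is polynomial, co-NP-complete, complete for a level of the real polynomial hierarchy, or complete for a class, defined here, that lies between two consecutive levels. If the pattern is unrestricted, the problem is polynomially equivalent to the first-order theory of the reals, and so it is provably not in NP.

*MSC:* 90C05, 65G40, 68Q17

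*Keywords:* Interval linear programming; Strong optimal solutions; Quantifier order; Theory of the reals

## 1. Introduction

Luo, Li and Wang [1] study vectors that are optimal in an interval linear programming (IvLP) problem for all values of some coefficients and for suitable values of the others. They point out that their universal quantifiers always come first. Yet the proof of their Theorem 3.1 yields one cost vector that serves every matrix and right-hand side, so in that case the order is immaterial. For the feasibility of a vector in interval inequalities, the order is always immaterial [2].

We ask what happens to the optimality test when the order is changed. The order has a concrete meaning: it records which coefficients must be set before others are observed. We answer the question for every fixed pattern of quantifiers and for unrestricted patterns. Some consequences are the following.

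- There are 26 ways to quantify $A,b,c$ as whole blocks. With nonnegative variables, nine give polynomial problems, twelve give co-NP-complete problems, and five are hard for the existential theory of the reals, $\exists\mathbb R$.
- With a single uncertain cost, it is $\exists\mathbb R$-complete to decide whether one matrix makes a given vector optimal for all costs.
- If the entries may be quantified in any order, the test is as hard as the whole first-order theory of the reals. This holds although the intervals are independent and the vector is given.

We use the notation of [1]. An interval matrix is $\mathbf A=[\underline A,\overline A]$, with center $A_c$ and radius $A_\Delta$, and interval vectors are written likewise. The $i$-th row of $A$ is $A_{i,\cdot}$, and $e$ is the vector of ones. All input data are rational. All reductions are polynomial-time many-one reductions.

## 2. Quantified optimal solutions and some preliminaries

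Let $\mathbf A\in\mathbb{IR}^{m\times n}$, $\mathbf b\in\mathbb{IR}^m$ and $\mathbf c\in\mathbb{IR}^n$. The IvLP of type C is the family
$$\min\ c^Tx\quad\text{subject to}\quad Ax\le b,\ x\ge0, \tag{1}$$
where $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$. Type B omits $x\ge 0$. We work with type C except in Theorem 4.3.

### 2.1. Solution concepts

An entry of $A$, $b$ or $c$ is *uncertain* if its interval is not a point. We regard $b_i$ as an entry of row $i$.

**Definition 2.1.** A *prefix* $\pi$ is a list of all uncertain entries, each quantified by $\forall$ or $\exists$ over its interval. A vector $x^*$ is *$\pi$-optimal* if the sentence "$\pi$: $x^*$ is an optimal solution of (1)" is true.

A *word* $w$ is a finite sequence of the six letters $\exists A,\forall A,\exists b,\forall b,\exists c,\forall c$, with repetitions allowed. The first four are *constraint letters*. A prefix *follows* $w$ if it is cut into consecutive, possibly empty pieces, one for each letter, and each piece has the quantifier and the kind of entries named by its letter.

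The problem $\mathrm{Opt}(w)$ is to decide $\pi$-optimality, given the interval data, $x^*$, and a prefix $\pi$ following $w$. Its complexity will depend only on the following features of $w$.

**Definition 2.2.**

1. A letter $\exists b$ or $\forall b$ is *idle* if no $\exists A$ occurs after it. A letter $\forall A$ is *idle* if neither $\exists A$ nor $\exists b$ occurs after it.
2. The *core* of $w$ is obtained by deleting all idle letters simultaneously, and then deleting all existential letters at the end. A nonempty core thus ends with a universal letter.
3. The *head* is the initial part of the core that ends with its last existential constraint letter. It is empty if there is no such letter. We write $k(w)$ for the number of maximal blocks of equal quantifiers in the head.
4. The rest of the core is the *tail*. It is *nonlinear* if one of its constraint letters precedes one of its letters $\exists c$, and *linear* otherwise.

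The eight concepts of [1,3] are the cases in which $A,b,c$ are quantified as whole blocks, universal blocks first. Entrywise versions with the same order appear in [4]. Weak optimality can be checked in polynomial time for inequality constraints [5], and so can $(\mathbf A,\mathbf b)$-strong optimality for type C [1]. Hladík proved co-NP-completeness for universally quantified costs [6] and studied further $\forall\exists$ concepts [7,8]. We know of no earlier complexity classification for other orders.

Some work outside interval analysis is close to ours. Quantified linear programs [9] allow any order, but have a fixed matrix. Restricting their universal variables to endpoints is a standard argument, which we use for costs. Poss et al. [10] prove that two-stage robust linear programming with a fixed recourse matrix is co-NP-complete, and that it becomes $\exists\mathbb R$-hard when the uncertainty set depends on the decision. Our uncertainty sets are fixed boxes. The word $\exists A\,\forall c$ asks for a cone that contains a box, and so resembles the $\exists\mathbb R$-complete nested polytope problem [11]. Lemma 3.2 below uses the linearization of [5], and Lemma 3.3 iterates a use of Helly's theorem familiar from scenario optimization [12].

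### 2.2. Preliminaries

Put $F=\{j: x^*_j=0\}$. Linear programming duality gives the following criterion.

**Lemma 2.1.** *A vector $x^*\ge0$ is optimal in (1) if and only if $Ax^*\le b$ and there is $u\ge0$ with*
$$u_i(b_i-A_{i,\cdot}x^*)=0\ \ (\text{all } i),\qquad (c+A^Tu)_j\ge0\ \ (j\in F),\qquad (c+A^Tu)_j=0\ \ (j\notin F).$$
*In particular, optimality is preserved by deleting a row that $x^*$ satisfies strictly, and by adding a row that $x^*$ satisfies.*

For $k\ge1$, let $\mathcal E_k$ be the class of problems reducible to the truth of prenex sentences over the ordered field $\mathbb R$ with $k$ quantifier blocks, the innermost being existential. The complementary class $\mathrm{co}\mathcal E_k$ corresponds to a universal innermost block. These classes are the levels of the real polynomial hierarchy [13]. For example,
$$\mathcal E_1=\exists\mathbb R,\qquad \mathrm{co}\mathcal E_1=\forall\mathbb R,\qquad \mathcal E_2=\forall\exists\mathbb R,\qquad \mathrm{co}\mathcal E_2=\exists\forall\mathbb R .$$

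We define $\mathcal H_k$ as the class of problems reducible to the truth of sentences
$$Q_1\xi^1\cdots\exists\xi^k\ \ \forall z\in\{0,1\}^p\ \ \exists v\in\mathbb R^q:\quad M(\xi,z)v\le d(\xi,z). \tag{2}$$
Here the $k$ alternating blocks $\xi^j$ range over unit cubes, and the entries of $M$ and $d$ are rational affine functions. The Farkas lemma gives $\mathcal H_k\subseteq\mathrm{co}\mathcal E_{k+1}$. Theorem 4.1 will imply $\mathcal E_k\subseteq\mathcal H_k$.

**Theorem 2.1** ([13, Lemma 1.6 and Proposition 2.6]).

(a) *From a quantifier-free formula $\varphi(x)$ one can compute in polynomial time an integer polynomial $f$ of degree at most 4 such that $\varphi(x)\Leftrightarrow\exists y\ f(x,y)=0$.*

(b) *The problem defining $\mathcal E_k$ remains $\mathcal E_k$-complete when the quantifier-free part is one strict inequality $f<0$, where $f$ is an integer polynomial of degree at most 9, written as a sum of monomials.*

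**Theorem 2.2** ([14]). *There is $\delta>0$ such that no algorithm, even a nondeterministic one, recognizes the true sentences of the first-order theory of real addition in time $O(2^{\delta L})$, where $L$ is the length of the sentence.*

## 3. Tests for $\pi$-optimality

In this section we remove the idle letters, then the last existential block, and finally the alternations within the tail.

**Lemma 3.1.** *In polynomial time, an instance of $\mathrm{Opt}(w)$ can be either rejected or replaced by an equivalent instance with prefix $\pi^\circ\pi^\exists$. Here $\pi^\circ$ follows the core, its entries keep their letters, and $\pi^\exists$ is purely existential.*

**Proof.** Reject unless $x^*\ge0$. By Lemma 2.1, increasing an entry $A_{ij}$ with $j\in F$ preserves optimality. Fix each such entry at its upper endpoint if it is existential, and at its lower endpoint otherwise. The slack $\sigma_i=b_i-A_{i,\cdot}x^*$ is now strictly monotone in every uncertain entry of row $i$.

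Suppose that the last entry $\tau$ of row $i$ in the prefix is universal. Let $\sigma_i^-$ be the minimum of $\sigma_i$ over $\tau$. Let $\Phi$ be the part of the sentence after $\forall\tau$, and let $\Phi'$ be the same formula for the program without row $i$. Then
$$\forall\tau\,\Phi\iff(\sigma_i^-\ge0)\wedge\Phi'.$$
Indeed, the left side forces $\sigma_i^-\ge0$. The slack is then positive at the other endpoint of $\tau$, so Lemma 2.1 gives $\Phi'$. The converse follows by adding the row back.

The two conjuncts share no variable, so the earlier quantifiers distribute over them. The quantified first conjunct is decided by moving each entry to an endpoint. We reject if it is false, and delete row $i$ otherwise.

Suppose next that the last entry of row $i$ is an existential $b_i$. Replacing $b_i$ by $\max\{\underline b_i,A_{i,\cdot}x^*\}$ preserves optimality of $x^*$, because the feasible set shrinks and still contains $x^*$. This value depends on no later entry. Hence $\exists b_i$ may be moved to the end of the prefix.

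An entry at an idle letter is followed by no existential entry of its own row. It has therefore been fixed, deleted or moved to the end. All other entries outside the core are existential and come after those of the core. □

**Lemma 3.2.** *Let $\theta$ be the vector of entries in $\pi^\circ$. One can construct in polynomial time a linear system $L(\theta)$, with coefficients affine in $\theta$, that is solvable if and only if "$\pi^\exists$: $x^*$ is optimal" holds. Moreover:*

(a) *the costs in $\theta$ occur only in right-hand sides;*

(b) *if all entries of $\theta$ but one are fixed, the values of the remaining entry for which $L(\theta)$ is solvable form an interval.*

**Proof.** Replace the interval of each entry of $\theta$ by the point given by its value. With the resulting bounds, let $L(\theta)$ be the following system in scalars $u_i$, row vectors $g_i$ and a vector $c$:
$$\begin{aligned}
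&\underline Ax^*\le\overline b,\\
&u_i\ge0,\qquad u_i\underline A_{i,\cdot}\le g_i\le u_i\overline A_{i,\cdot},\qquad u_i\underline b_i\le g_ix^*\le u_i\overline b_i\qquad(i=1,\dots,m),\\
&\underline c\le c\le\overline c,\qquad \Big(c+\sum_i g_i^T\Big)_j\ge0\ \text{ for all } j,\text{ with equality for } j\notin F .
\end{aligned}\tag{3}$$

A realization in which $x^*$ is optimal gives a solution with $g_i=u_iA_{i,\cdot}$. Conversely, take a solution of (3). If $u_i>0$, put $A_{i,\cdot}=g_i/u_i$ and $b_i=A_{i,\cdot}x^*$. If $u_i=0$, then $g_i=0$, and we put $A_{i,\cdot}=\underline A_{i,\cdot}$ and $b_i=\overline b_i$. By Lemma 2.1, $x^*$ is optimal in this realization.

Statement (a) is clear, and it implies (b) for costs. Let $\tau$ be an entry of row $i$. The first line of (3) is affine in $\tau$ and has no unknowns. In the other lines, $\tau$ occurs only in the product $\tau u_i$.

Let $v^0,v^1$ be solutions for the values $\tau_0,\tau_1$, and let $\tau_0<\tau<\tau_1$. Choose $\lambda\in[0,1]$ with
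$$(1-\lambda)u_i^0(\tau-\tau_0)=\lambda u_i^1(\tau_1-\tau).$$
Then $\tau\big((1-\lambda)u_i^0+\lambda u_i^1\big)=(1-\lambda)\tau_0u_i^0+\lambda\tau_1u_i^1$. Hence $(1-\lambda)v^0+\lambda v^1$ is a solution for $\tau$. □

Assume that the core is nonempty, and fix the entries of the head. The remaining sentence has the form
$$\exists\gamma_0\ \forall\eta_1\in Y_1\ \exists\gamma_1\cdots\forall\eta_r\in Y_r:\quad L\text{ is solvable}. \tag{4}$$
The blocks $\gamma_s$ consist of costs and range over boxes. Blocks may be empty, and $r$ depends only on $w$. Each $Y_s$ is a box, but in the next lemma it may be any nonempty subset of that box.

Let $T$ be the rooted tree of depth $r$ in which every inner node has $(n+2)^r$ children. A *labelling* gives each node of depth $s\ge1$ a value $\eta_s\in Y_s$. Its *tree system* has an unknown copy of $\gamma_s$, restricted to its box, at each node of depth $s<r$. At each leaf it has a separate copy of $L$, formed from the labels and the unknowns on the path to that leaf. The tree system is linear by Lemma 3.2(a), and it has polynomial size for fixed $w$.

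**Lemma 3.3.** *Sentence (4) is true if and only if the tree system of every labelling is solvable.*

**Proof.** "Only if": Follow a winning strategy of the existential player along every path.

"If": Let $\gamma_r$ be an empty block. Denote by $W_s(\eta_1,\dots,\eta_s)$ the set of $(\gamma_0,\dots,\gamma_s)$ for which the part of (4) after $\gamma_s$ is true. Each $W_r$ is a polytope, and
$$W_s(\eta_1,\dots,\eta_s)=\bigcap_{\eta\in Y_{s+1}}\operatorname{pr}W_{s+1}(\eta_1,\dots,\eta_s,\eta), \tag{5}$$
where $\operatorname{pr}$ forgets $\gamma_{s+1}$. Thus all these sets are compact and convex.

Suppose that (4) is false. We construct labelled trees $T_s$ of depth $s$, with $N_s\le(n+2)^s$ nodes and the following property: no choice of the $\gamma$'s at the nodes puts every path of length $s$ from the root into its set $W_s$. The root alone serves as $T_0$.

Given $T_s$, the choices form a box of dimension at most $nN_s$. Each pair $(\nu,\eta)$, with $\nu$ a node of depth $s$ and $\eta\in Y_{s+1}$, defines a compact convex subset of this box. It consists of the choices for which the path to $\nu$ lies in the corresponding set $\operatorname{pr}W_{s+1}$.

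By (5), these subsets have empty intersection. By Helly's theorem, at most $nN_s+1$ of them already have empty intersection. For each of the selected pairs, attach to $\nu$ a child labelled $\eta$. This gives $T_{s+1}$, with $N_{s+1}\le(n+2)N_s$.

Finally, embed $T_r$ in $T$ and label the remaining nodes arbitrarily. The resulting tree system has no solution. □

**Theorem 3.1.** *Let $w$ be fixed and $k=k(w)$. If the core is empty, then $\mathrm{Opt}(w)\in\mathrm P$. Otherwise $\mathrm{Opt}(w)\in\mathrm{co}\mathcal E_{k+1}$.*

*If the tail is linear, then $\mathrm{Opt}(w)$ lies in co-NP for $k=0$ and in $\mathcal H_k$ for $k\ge1$. In the latter case, its restriction to instances with at most one universal entry in the tail lies in $\mathcal E_k$.*

**Proof.** For an empty core, solve the rational system (3).

Otherwise apply Lemma 3.3 with the full boxes. A tree system $Mv\le d$ is solvable if and only if $d^Ty\ge0$ for all $y\ge0$ with $M^Ty=0$. The labels and $y$ form one universal block after the head. This proves membership in $\mathrm{co}\mathcal E_{k+1}$.

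Now let the tail be linear, so that all its constraint entries belong to $\eta_r$. By Lemma 3.2(b), applied to one coordinate at a time, $Y_r$ may be replaced by its vertex set.

For fixed constraint entries, solvability of $L$ is a jointly convex condition on the costs. Intersections and projections preserve convexity. Hence, for $s<r$, the part of (4) after $\eta_s$ is a convex condition on $\eta_s$, and $Y_s$ may also be replaced by its vertex set.

In Lemma 3.3, each coordinate of a label is now an affine function of one bit. After rescaling the entries of the head, we obtain a sentence (2). For $k=0$, a labelling with an unsolvable system is a polynomial certificate of a negative answer.

If the tail has only one universal entry, the conjunction over its two endpoints is an existential formula. It merges with the last block of the head. □

## 4. Hardness and the classification

An interval coefficient occurs only once in (1), whereas arithmetic needs to use a variable several times. We overcome this by letting a later universal coefficient decide which use is tested.

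A *linear game* is a sentence
$$Q_1t_1\in[0,1]\cdots Q_Nt_N\in[0,1]\ \ \exists v\ge0:\ S.$$
The system $S$ consists of rational linear equations and inequalities in $v$, together with one *defining equation* for each $t_l$. This equation is either

- $V_l=t_l$, in which case $t_l$ is called a *value*, or
- $V_l=t_lU_l$, in which case $t_l$ is called a *ratio*.

All the $U_l$ and $V_l$ are distinct coordinates of $v$. By convexity, a final block of universal values needs to be tested only at its $0$–$1$ points.

The game *fits* $w$ if the $t_l$ can be assigned, in order, to letters of the core with the same quantifier, with all ratios assigned to constraint letters. Several $t_l$ may share a letter.

**Lemma 4.1.** *A linear game that fits $w$ can be converted into an equivalent instance of $\mathrm{Opt}(w)$ with $x^*=e$, in time polynomial in the sizes of the game and of $w$. Each universal $t_l$ gives one universal entry, at the same letter, and there are no other universal entries.*

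**Proof.** Turn every value assigned to a constraint letter into a ratio by adding $U_l=1$. Add slack variables, and write $S$ as
$$A^Tv=-c,\qquad v\ge0.$$
The rows of $A$ correspond to the unknowns and the columns to the equations. The equation $-V_l=-t_l$ of a remaining value gives a cost $t_l\in[0,1]$. The equation $t_lU_l-V_l=0$ of a ratio gives an entry $a_l\in[0,1]$ in the row of $U_l$. All other rows are exact, and for them we put $b_i=A_{i,\cdot}e$.

Consider the row $i$ of $U_l$, and let $\rho$ be the sum of its exact entries. We give this row a *leader*, placed at the letter of $t_l$, and a later existential *follower*. The letter of $t_l$ is not idle, so one of the following cases applies.

1. *The letter is $\exists A$, or it is $\forall A$ with a later $\exists A$.* Add an unknown $D_l\ge0$ and the equation $a_l'U_l-D_l=0$, where $a_l'\in[0,1]$. This does not affect solvability, and the row of $D_l$ is treated like the other exact rows. Put $b_i=\rho+1$. The leader is $a_l=t_l$ and the follower is $a_l'$.
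2. *The letter is $\forall A$ with a later $\exists b$.* Put $\mathbf b_i=[\rho,\rho+1]$. The leader is $a_l=t_l$ and the follower is $b_i$.
3. *The letter is $\exists b$ or $\forall b$, with a later $\exists A$.* Put $\mathbf b_i=[\rho,\rho+1]$. The leader is $b_i=\rho+t_l$ and the follower is $a_l$.

In each case, for each $t_l$, exactly one value of the follower makes row $i$ active at $e$. For that value, $a_l=t_l$.

If $e$ is optimal for some other value of the follower, then row $i$ holds strictly. By Lemma 2.1, we may delete the row and put it back with the activating value. Thus every follower may be given its activating value. All rows are then active, and by Lemma 2.1 the vector $e$ is optimal exactly when $S$ has a nonnegative solution. □

A *test* with parameter vector $\zeta\ge0$ is a formula
$$G(\zeta):\qquad R\ \ \forall z\in\{0,1\}^p\ \ \exists v\ge0:\ S(\zeta,z).$$
Here $R$ is a quantified list of values and ratios. The system $S(\zeta,z)$ consists of their defining equations and of linear inequalities in $v$, whose coefficients and right-hand sides are rational affine functions of $(\zeta,z)$. We require that $R$ be empty or that $S$ imply $v\le e$. In both cases, a true $G(\zeta)$ has a winning strategy whose vectors $v$ form a bounded set.

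**Lemma 4.2.** *Let $k=k(w)\ge1$. Let $G$ be a test whose list $R$ fits the tail of $w$ with its last letter removed. Let $P(\xi,\zeta)$ be a conjunction of rational linear equations and of equations $\zeta_f\zeta_g=\zeta_h$. Then the sentence*
$$Q_1\xi^1\cdots\exists\xi^k\ \exists\zeta\ge0:\quad P(\xi,\zeta)\wedge G(\zeta), \tag{6}$$
*whose alternating blocks $\xi^j$ range over unit cubes, can be converted in polynomial time into an equivalent linear game that fits $w$. After $R$, the game has exactly $p+1$ universal values.*

**Proof.** By adding an unknown equal to 1, we may assume that $\zeta$ and $z$ occur in $S$ only in products $\zeta_iv_j$ and $z_iv_j$. Make the coordinates of $\xi^j$ values in the $j$-th block of the head. Make the coordinates of $z$, and one new variable $s$, universal values at the last letter of the core. Only $0$–$1$ points $(s,z)$ need to be considered.

*Multipliers.* A multiplier is an existential ratio $t$ placed at the last letter of the head. Its *input* is $I=U-V$ and its *output* is $O=V$. If $t<1$, the possible pairs are exactly those with $I\ge0$ and $O=\mu I$. The *gain* $\mu=t/(1-t)$ can be any nonnegative real number. If $t=1$, then $I=0$.

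*Conditional constraints.* For each $\beta\in\{s,1-s,z_i,1-z_i\}$, take a multiplier, called a *switch*, and require its input to equal $\beta$. Denote its output by $O_\beta$. To impose a linear inequality $\ell\le0$ when $\beta=0$, we write $\ell\le O_\beta$. To impose it when $\beta=\beta'=0$, we write $\ell\le O_\beta+O_{\beta'}$. An equation is treated as two inequalities.

*The system.* Take a *main* multiplier for each $\zeta_i$. Take a further multiplier, called a *copy*, for each occurrence of $\zeta_i$ in $S$ or in an equation $\zeta_f\zeta_g=\zeta_h$. All defining equations hold unconditionally.

When $s=0$, we impose the following.

- All main multipliers and copies have input 1.
- Each copy has the same output as its main multiplier.
- The linear equations of $P$ hold for $\xi$ and the outputs of the main multipliers.

When $s=1$, we impose the following.

- The three copies of each equation $\zeta_f\zeta_g=\zeta_h$ satisfy $I_f=I_h=1$, $I_g=O_f$ and $O_g=O_h$.
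- The copy of each product $\zeta_iv_j$ has input $v_j$.
- For each product $z_iv_j$, a new unknown equals $0$ when also $z_i=0$, and equals $v_j$ when also $z_i=1$.
- The inequalities of $S$ hold, with the products replaced by the corresponding outputs and new unknowns.

Fix $\xi$. We show that the rest of the game is won if and only if $P\wedge G$ holds for some $\zeta\ge0$.

"Only if": Every switch has input 1 at some point $(s,z)$, so it has $t<1$. Hence $O_\beta=0$ whenever $\beta=0$, and the conditional constraints act as described. The case $s=0$ shows that all other multipliers also have $t<1$. Let $\zeta$ be the vector of gains of the main multipliers. The same case shows that the copies have the correct gains and that the linear equations of $P$ hold. The gains are chosen before $s$. The case $s=1$ therefore gives the product equations of $P$ and a winning strategy for $G(\zeta)$.

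"If": Give the main multipliers and the copies the gains $\zeta_i$, and play $R$ by a bounded winning strategy for $G(\zeta)$. For $s=1$, use the vector $v$ of this strategy, and give the main multipliers input 0. For $s=0$, give the main multipliers and the copies input 1, put $V=t$ for the values of $R$, and set the remaining coordinates of $v$ and the new unknowns to 0.

In each case, all constraints imposed in that case hold. The left sides $\ell$ of the others are bounded by a number that depends neither on the play after the head nor on the switches. We give every switch a gain larger than this number. □

To apply the lemma to sentences over $\mathbb R$, define
$$\psi(t)=\frac{2t-1}{t(1-t)}\quad(0<t<1),\qquad\psi(0)=\psi(1)=0 .$$
This function maps $[0,1]$ onto $\mathbb R$, and its graph is given by a fixed quantifier-free formula. A quantifier over $x_i\in\mathbb R$ can thus be replaced by the same quantifier over $\xi_i\in[0,1]$, with $x_i=\psi(\xi_i)$ defined in the $k$-th, existential, block.

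Moreover, every condition $\exists x\,\varphi(\xi,x)$ with quantifier-free $\varphi$ can be rewritten in polynomial time as $\exists\zeta\ge0\ P(\xi,\zeta)$. To do so, apply Theorem 2.1(a), copy $\xi$ into $\zeta$, write each remaining real variable as a difference of two coordinates of $\zeta$, and name the monomials by product equations. We call these two steps the *standard rewriting*.

**Theorem 4.1.** *Let $w$ be a fixed word and $k=k(w)$. For the IvLP of type C, the following hold.*

1. *If the core is empty, $\mathrm{Opt}(w)$ is solvable in polynomial time.*
2. *If the core is nonempty, the tail is linear and $k=0$, it is co-NP-complete.*
3. *If the tail is linear and $k\ge1$, it is $\mathcal H_k$-complete. Its restriction to instances with at most one universal entry in the tail is $\mathcal E_k$-complete.*
4. *If the tail is nonlinear, it is $\mathrm{co}\mathcal E_{k+1}$-complete.*

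**Proof.** Theorem 3.1 gives all the upper bounds. By Lemma 4.1, it remains to construct hard linear games that fit $w$.

*Case 2.* Take a graph and an integer $K$. Put one universal value $t_i$ for each vertex at the last letter of the core. Require $v_{ij}\ge\pm(V_i-V_j)$ for each edge $ij$, and $\sum v_{ij}\le K-1$. Testing the $0$–$1$ points shows that the game is won exactly when the graph has no cut with at least $K$ edges. This is the complement of the NP-complete maximum cut problem.

*Case 3.* After splitting $v$ into nonnegative parts, a sentence (2) has the form (6) with $\zeta=\xi$ and $R$ empty. Lemma 4.2 gives $\mathcal H_k$-hardness.

The standard rewriting turns any sentence defining $\mathcal E_k$ into (6), with a trivial test and $p=0$. The only universal entry of the tail is then $s$.

*Case 4.* By negating Theorem 2.1(b), it is $\mathrm{co}\mathcal E_{k+1}$-hard to decide sentences
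$$Q_1x^1\cdots\exists x^k\ \forall y\in\mathbb R^q:\ f(x,y)\ge0,\qquad\deg f\le9 .$$
Put
$$h(x,y_0,y')=y_0^9\,f\big(x,(2y'-e)/y_0\big).$$
This is a polynomial of degree at most 9 in $(y_0,y')$. By continuity, $f(x,\cdot)\ge0$ on $\mathbb R^q$ if and only if $h(x,\cdot)\ge0$ on $[0,1]^{q+1}$. Rename $(y_0,y')$ as $y$, and write $h=\sum_\alpha h_\alpha(x)y^\alpha$. The sum runs over the polynomially many exponents of degree at most 9.

For each $\alpha\ne0$, choose an index $i(\alpha)$ and an exponent $\alpha^-$ with $y^\alpha=y_{i(\alpha)}y^{\alpha^-}$. Let $R$ consist of universal ratios $y_i$, with $V_i=y_iU_i$, followed by existential values $\gamma_\alpha$ for $\alpha\neq0$, with $\Gamma_\alpha=\gamma_\alpha$. Because the tail is nonlinear, $R$ fits before its last letter.

Take a bit $z_\alpha$ for each $\alpha\ne0$, and put $\delta_\alpha=1-z_\alpha+\sum_{\alpha'\ne\alpha}z_{\alpha'}$. Require
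$$\begin{gathered}
\Gamma_0=1,\qquad U_i\le1,\qquad \sum_\alpha h_\alpha(x)\Gamma_\alpha\ge0,\\
|U_{i(\alpha)}-\Gamma_{\alpha^-}|\le\delta_\alpha,\qquad |V_{i(\alpha)}-\Gamma_\alpha|\le\delta_\alpha\qquad(\alpha\ne0).
\end{gathered}\tag{7}$$

All unknowns lie in $[0,1]$. We have $\delta_\alpha=0$ when $z$ is the $\alpha$-th unit vector, and $\delta_\alpha\ge1$ at every other $0$–1 point. At any such point, therefore, at most one pair of constraints in the second line has any effect. It follows that (7) is solvable for all $z$ exactly when
$$\Gamma_\alpha=y_{i(\alpha)}\Gamma_{\alpha^-}\ \text{ for all }\alpha\ne0\qquad\text{and}\qquad\sum_\alpha h_\alpha(x)\Gamma_\alpha\ge0.$$
The equations say that $\gamma_\alpha=y^\alpha$. Hence the test holds exactly when $h(x,\cdot)\ge0$ on the cube.

For $k=0$, the $h_\alpha$ are constants, and treating the $z_\alpha$ as values gives the required game. For $k\ge1$, use the standard rewriting to express each $h_\alpha(x)$ as a difference of two coordinates of $\zeta$, and apply Lemma 4.2. □

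When each of $A,b,c$ is quantified as one block, there are 26 words up to exchanging adjacent equal quantifiers. We abbreviate $\forall A\,\forall b$ as $\forall Ab$, and so on. Computing the cores gives the following table.

**Corollary 4.1.** *For the IvLP of type C, the block orders are classified as follows.*

| Complexity | Words |
|---|---|
| Polynomial | $\exists Abc$; $\forall Ab\,\exists c$; $\forall A\,\exists c\,\forall b$; $\forall b\,\exists c\,\forall A$; $\exists c\,\forall Ab$; $\exists bc\,\forall A$; $\exists b\,\forall A\,\exists c$; $\exists Ac\,\forall b$; $\exists A\,\forall b\,\exists c$ |
| co-NP-complete | $\forall Abc$; $\forall A\,\exists bc$; $\forall b\,\exists Ac$; $\forall c\,\exists Ab$; $\forall Ac\,\exists b$; $\forall bc\,\exists A$; $\exists b\,\forall Ac$; $\exists c\,\forall A\,\exists b$; $\exists c\,\forall b\,\exists A$; $\forall A\,\exists b\,\forall c$; $\forall c\,\exists b\,\forall A$; $\forall c\,\exists A\,\forall b$ |
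| $\mathcal H_1$-complete | $\exists Ab\,\forall c$; $\exists A\,\forall c\,\exists b$; $\exists b\,\forall c\,\exists A$; $\exists A\,\forall bc$ |
| $\mathcal H_2$-complete | $\forall b\,\exists A\,\forall c$ |

*With at most one uncertain cost, the problems in the third row are $\exists\mathbb R$-complete, and the problem in the last row is $\forall\exists\mathbb R$-complete.*

We now let the number of alternations grow.

**Theorem 4.2.** *For the IvLP of type C with unrestricted prefixes, checking $\pi$-optimality is polynomially equivalent to deciding the first-order theory of the ordered field $\mathbb R$. This remains true if $x^*=e$, the vectors $b$ and $c$ are exact, and every uncertain interval is $[0,1]$.*

*Consequently, for some $\varepsilon>0$, no algorithm, even a nondeterministic one, solves the problem in time $O(2^{L^\varepsilon})$ on inputs of length $L$. In particular, the problem is not in NP.*

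**Proof.** Lemma 2.1 expresses $\pi$-optimality as a first-order sentence of polynomial size.

Conversely, pad a prenex sentence so that it has $2j$ blocks, the last one existential. Take the word $(\forall A\,\exists A)^{j+1}$. Its head has $2j$ blocks, and its tail is $\forall A$. Apply the standard rewriting, Lemma 4.2 with a trivial test, and Lemma 4.1. These constructions are polynomial uniformly in $j$. They use only case 1 of Lemma 4.1, so the data have the stated form.

Suppose this reduction maps length $L$ to length $O(L^d)$. An algorithm as in the statement, with $\varepsilon<1/d$, would contradict Theorem 2.2. □

Free variables change the rule in only one place.

**Theorem 4.3.** *Theorems 4.1 and 4.2 hold for the IvLP of type B, provided that in Definition 2.2 a letter $\forall A$ is never called idle.*

**Proof.** Lemma 2.1 now holds for every $x^*$, with $F$ replaced by the empty set.

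In Lemma 3.1, omit the first paragraph of the proof. Take the last entry of row $i$ only among $b_i$ and the entries $A_{ij}$ with $x_j^*\ne0$. The other entries do not affect the slack, so the two remaining arguments are unchanged. They delete or move every entry at an idle letter $\exists b$ or $\forall b$.

In (3), replace $\underline Ax^*$ by $A_cx^*-A_\Delta|x^*|$, which is still affine in $\theta$. When $u_i=0$, choose the row that minimizes $A_{i,\cdot}x^*$. The rest of Section 3 is unchanged.

In Lemma 4.1, there is one new case: a letter $\forall A$ with no later $\exists A$ or $\exists b$. Set the coordinate of $x^*$ in the column of $a_l$ to 0, and compute all row sums with $x^*$ in place of $e$. With an exact right-hand side, the row of $U_l$ is then active for every $a_l$, and no follower is needed. All further reductions go through this lemma, and the one in Theorem 4.2 does not use the new case. □

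## 5. Illustrative examples

The first example shows how a nonempty head produces irrational numbers.

**Example 1.** Let $x^*=e$, and consider the word $\exists Ab\,\forall c$ for the problem
$$\begin{aligned}
\min\ &-x_5+[-1,0]x_6\\
\text{s.t. }\ &[1,2]x_1+x_2-x_3+x_5\le[2,3],\\
&x_1+[1,2]x_2-x_4+x_6\le[2,3],\\
&-x_2+[-1,0]x_3+x_4\le[-1,0],\\
&-x_1+x_3+[-1,0]x_4\le[-1,0],\qquad x\ge0 .
\end{aligned}$$
Write $t_i=A_{ii}$ and $s=-c_6$. We may take $b=Ae$. Lemma 2.1 forces $u=(1,\ s,\ 1+t_2s,\ t_1+s)^T$, which is nonnegative, and leaves the two equations
$$t_3(1+t_2s)+t_1+s=1,\qquad 1+t_2s+t_4(t_1+s)=s .$$
They hold for all $s\in[0,1]$ exactly when
$$t_1+t_3=t_2+t_4=1,\qquad t_2t_3=t_1t_4=-1.$$
The only admissible solution is
$$t_1=t_2=\frac{1+\sqrt5}2,\qquad t_3=t_4=\frac{1-\sqrt5}2 .$$
Thus $x^*$ is optimal in the sense $\exists Ab\,\forall c$, but no rational matrix shows it.

Now shrink the interval of $A_{11}$ to $[1,3/2]$. The property is lost. Nevertheless, $x^*$ remains $(\mathbf c)$-strong optimal in the sense of [1], because for a given $s$ we can take
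$$t_1=t_2=1,\qquad t_3=-\frac{s}{1+s},\qquad t_4=-\frac1{1+s}.$$

The second example shows why endpoints do not suffice in a nonlinear tail.

**Example 2.** Let $x^*=e$, and consider the prefix $\forall A_{11}\,\exists b_1\,\exists c_2\,\forall c_3$ for the problem
$$\begin{aligned}
\min\ &-x_1+[-2,-1]x_2+[-2,-1]x_3\\
\text{s.t. }\ &[1,2]x_1+2x_2+2x_3\le[5,6],\\
&x_1+x_2+2x_3\le4,\\
&x_1+2x_2+x_3\le4,\qquad x\ge0 .
\end{aligned}$$
Write $a=A_{11}$ and take the best choice $b_1=a+4$. By Lemma 2.1, $x^*$ is optimal exactly when $(-c_2,-c_3)$ lies in the convex hull of
$$(1,2),\qquad(2,1),\qquad(2/a,\,2/a).$$
For $a=1$, the choice $c_2=-2$ works for all $c_3$. For $a=2$, the choice $c_2=-1$ does. For $1<a<2$, the hull reaches height 2 only at $(1,2)$ and height 1 only at $(2,1)$, so no $c_2$ works. The test succeeds at both endpoints of $a$ and fails at every interior point.

## 6. Conclusion

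For inequality constraints, the order of the quantifiers has no effect on feasibility. For optimality, it moves the test between one linear program and the full theory of the reals. For a fixed word, the complexity is determined by whether the core is empty, how many blocks the head has, and whether the tail is linear.

Two questions remain open. We have not treated equality constraints, for which even weak optimality is NP-hard to check [5], so the rule must change there. We also do not know whether either inclusion in $\mathcal E_k\subseteq\mathcal H_k\subseteq\mathrm{co}\mathcal E_{k+1}$ is an equality.
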